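# Polynomial-time robust estimation of a rank-$q$ plus white-noise dispersion matrix from $O(p+q^2)$ observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, up to scale, a dispersion matrix $\Gamma+\sigma^2I_p$ with $\operatorname{rank}\Gamma\le q$ from $n$ centred elliptical observations, a fraction $\epsilon$ of which has been replaced by an adversary. Suppose that $\epsilon$, $q/p$ and $(p+q^2)/n$ are below an absolute constant. We give a randomized polynomial-time estimate whose error in relative operator norm is, with high probability, at most a constant times
$$\sqrt{p/n}+\epsilon\log(1/\epsilon)+\sqrt\epsilon\,(q^2/n)^{1/4}.$$
No moment or eigenvalue-gap condition is needed. For $q\le\sqrt p$ this is the minimax rate up to the factor $\log(1/\epsilon)$. Lower bounds against low-degree polynomial tests give evidence that the last term cannot be removed, and that the result does not extend to unequal noise variances.

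*Key words and phrases:* Robust estimation, spiked covariance, elliptical distribution, adversarial contamination, number of signals, low-degree polynomials.

## 1. Introduction

Signal subspaces, principal components and counts of sources are often read off a dispersion matrix $\Gamma+\sigma^2I_p$ in which $\Gamma$ has low rank $q$. Bhandary (1991) proposed to protect its estimate against outliers by alternately reweighting the observations and refitting the structure. Behind that proposal lies a basic question: how much easier does the structure make robust estimation?

Without structure, order $p$ observations suffice in principle. The known polynomial-time estimates that resist a fixed fraction of outliers need at least order $p^2$, and there is evidence that this is unavoidable. We show that with the structure, order $p+q^2$ observations suffice in polynomial time (Theorem 6.1). The result holds for every centred elliptical law, provided that $q/p$ and the fraction of outliers are below an absolute constant. The error bound does not depend on the strengths of the signals. Thus, with up to $\sqrt p$ signals, resistance to outliers costs only a constant factor in sample size. The same estimate recovers the number of signals and their subspace when the weakest signal exceeds the error level (Corollary 6.1).

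The proof has two main steps. Trimming along $4q$ principal directions controls the outliers everywhere except in a subspace of dimension $4q$, so fourth moments have to be checked only there. The adversary can influence that subspace, and the sample is far too small to certify fourth moments in all of $\mathbb R^p$. We overcome this with a theorem on all projections of a Gaussian matrix at once (Theorem 5.1).

## 2. Model and assumptions

*Model.* The clean observations are
$$X_i=\varrho_i\,\Sigma^{1/2}u_i,\qquad i=1,\dots,n.\tag{2.1}$$
We observe a corrupted version $x_1,\dots,x_n$. The upper bounds $q\ge1$ and $\epsilon$ below are known, and $\epsilon n$ is a positive integer.

ASSUMPTIONS.

(a) $\Sigma=\Gamma+\sigma^2I_p$, where $\sigma^2>0$ and $\Gamma$ is non-negative definite (n.n.d.) of rank at most $q$.

(b) The $u_i$ are independent and uniform on the unit sphere. The radii $\varrho_i>0$ are arbitrary.

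(c) $x_i=X_i$ for all but at most $\epsilon n$ indices. Those indices and their new values may depend on the whole clean sample.

(d) $\epsilon\le c_0$, $q\le c_0p$ and $p+q^2\le c_0n$, where $c_0$ is a sufficiently small absolute constant.

Model (2.1) determines $\Sigma$ only up to a positive factor. We therefore use the scale-free distance
$$\operatorname{err}(A,B)=\log\frac{\lambda_{\max}(B^{-1}A)}{\lambda_{\min}(B^{-1}A)}.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $\xi\in\mathbb R^n$ let $|\xi|_n=|\xi|/\sqrt n$. The relation $A\le B$ means that $B-A$ is n.n.d. The letters $C,c$ denote positive absolute constants, which may change from line to line unless numbered. Put
$$m=4q,\qquad r=\sqrt{p/n},\qquad \beta=r\sqrt{\log(1/r)},\qquad \eta=q/\sqrt n,$$
$$\delta(\alpha)=r+\alpha\log(1/\alpha)+\sqrt{\alpha\eta}.\tag{2.2}$$
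The rate in the abstract is $\delta(\epsilon)$.

## 3. Literature review

The closest earlier work falls into four groups.

(i) *M-estimates.* Bhandary (1991) combined the weights of Maronna (1976) with the structure (a). Sun *et al.* (2016) did the same with the weights of Tyler (1987). These weights depend only on a Mahalanobis distance, which does not expose directional outliers. For example, let $v$ be a unit vector with $\Gamma v=0$. At the true $\Sigma$, the point $\sigma\sqrt p\,v$ receives Student weight one, and $\epsilon n$ copies of it add $\epsilon p\sigma^2vv'$ to the weighted covariance matrix.

(ii) *Minimax rates.* Chen *et al.* (2018) attained the rate $\sqrt{p/n}+\epsilon$ under Huber contamination by maximizing a matrix depth, for which no polynomial-time algorithm is known. Both terms are necessary already for $q=1$. For the first see Cai *et al.* (2015); the second follows from the usual two-point argument.

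(iii) *Polynomial time without structure.* Diakonikolas *et al.* (2016) obtained error nearly linear in $\epsilon$ for Gaussian data from about $p^2/\epsilon^2$ observations. Novikov (2025) extended this to elliptical data under a condition on the eigenvalues. Diakonikolas *et al.* (2024) obtained constant relative operator error for Gaussian data from about $\epsilon^2p^{2+2t}+p^{1+t}$ observations, for any fixed $t>0$. Evidence that the quadratic term is needed appears there, in Diakonikolas *et al.* (2017) and in Mao and Wein (2025).

(iv) *Robust principal components.* Xu *et al.* (2010), Kong *et al.* (2020) and Jambulapati *et al.* (2020, 2024) work with sample sizes nearly linear in $p$. For sub-Gaussian data, the last of these papers finds $q$ directions carrying a fraction $1-O(\epsilon\log(1/\epsilon))$ of the largest possible variance. That guarantee allows whole signals to be lost when there are many of them, or when their strengths differ widely. It does not give $\Sigma$ in relative norm.

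We borrow several devices. Our trimming rule descends from Gnanadesikan and Kettenring (1972) and Xu *et al.* (2010), with the soft down-weighting used by Dong *et al.* (2019). The fourth-moment certificate is a convex form of the one in Barak *et al.* (2012). Successive improvement of an upper bound on the covariance appears in Cheng *et al.* (2019). Removing the radii by normalization follows Tyler (1987) and Novikov (2025). Data-dependent projections of fixed dimension are studied by Montanari and Zhou (2024); here their dimension must be allowed to grow. To our knowledge, the sample size $p+q^2$ and Theorem 5.1 are new.

Section 4 defines the estimate. Section 5 contains the probabilistic results, Section 6 the error bound, and Section 7 the lower bounds.

## 4. Construction of the estimate

For points $x_1,\dots,x_n$ and weights $w\in[0,1]^n$, write
$$T(w)=\frac1n\sum_i w_ix_ix_i',\qquad \operatorname{def}(w)=\sum_i(1-w_i).$$
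Products of weight vectors are taken coordinatewise. Let $\Pi(T)$ be obtained from $T$ by replacing its $p-q$ smallest eigenvalues by their mean. This is the refitting step of Bhandary (1991).

**Procedure TRIM$(k)$.** Start with all $w_i=1$. While $\operatorname{def}(w)\le2k$, do the following.

(i) Compute the leading eigenvalues $l_1\ge\dots\ge l_m$ of $T(w)$ and orthonormal eigenvectors $v_1,\dots,v_m$. Put $d_i^2=\sum_{j\le m}(v_j'x_i)^2/l_j$.

(ii) Let $J$ consist of the $k$ indices with the largest $w_id_i^2$, omitting any at which this is zero.

(iii) For $i\in J$, multiply $w_i$ by $1-d_i^2/\max_{j\in J}d_j^2$.

Return $w$, together with $l_1,\dots,l_m$ and $W=(v_1:\cdots:v_m)$ computed from the final $T(w)$.

Every pass sets a positive weight to zero and removes total weight at most $k$. So there are at most $n$ passes, and at the end $2k<\operatorname{def}(w)\le3k$.

Next, let $\mathcal K$ be the set of $n\times m$ matrices $Z$, with rows $z_i'$, for which there exist symmetric $M_i\ge z_iz_i'$ such that
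$$\frac1n\sum_i(\operatorname{tr}M_iA)^2\le(1+C_1\eta)\{(\operatorname{tr}A)^2+2\operatorname{tr}A^2\}\quad\text{for all symmetric }A.\tag{4.1}$$
By Schur complements, these conditions are linear matrix inequalities of polynomial size in $(Z,M_1,\dots,M_n)$.

**Procedure FIT$(\alpha,\tau)$.** Put $\bar\delta=\delta(\alpha)+\tau$.

(i) Run TRIM$(\alpha n)$. Let $Y$ have rows $x_i'W$, and put $S=2l_1I_m$.

(ii) Minimize, to within an additive error $1$,
$$\|\operatorname{Diag}(a)\,YS^{-1/2}-Z\|\quad\text{over }a\in[0,1]^n,\ \operatorname{def}(a)\le\alpha n,\ Z\in\mathcal K.\tag{4.2}$$
Then replace $S$ by $(1+C_2\bar\delta)\,W'T(a^2)W$.

(iii) Perform step (ii) a total of $\lceil\log_2(nl_1/l_m)\rceil+1$ times. Return $\Pi(T(wa^2))$, using the last $a$.

**The estimate.** Draw independent $\chi_p$ variables $R_1,\dots,R_n$. For positive definite $\Omega$ put
$$x_i[\Omega]=R_ix_i/(x_i'\Omega x_i)^{1/2},$$
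with $x_i[\Omega]=0$ if $x_i=0$. Let $k_*=\lfloor\theta n\rfloor$ and $b_j=2^{-j}+2C_3\delta(\epsilon)$.

(A) Apply TRIM$(k_*)$ to the points $x_i[I_p]$. From its output form
$$\Omega_0=I_p-\sum_{j\le m}(1-l_m/l_j)v_jv_j'.$$

(B) Apply FIT$(k_*/n,\theta)$ to the points $x_i[\Omega_0]$, and call the result $\hat\Sigma^{(0)}$.

(C) For $0\le j<\lceil\log_2n\rceil$, apply FIT$(\epsilon,\theta b_j)$ to the points $x_i[(\hat\Sigma^{(j)})^{-1}]$, and call the result $\hat\Sigma^{(j+1)}$.

The last iterate is $\hat\Sigma=\hat\Gamma+\hat\sigma^2I_p$. If a required inverse fails to exist, return $I_p$. The absolute constants $C_1,C_2,C_3,\theta,c_0$ are fixed below, in that order.

*Remark.* Running time refers to real arithmetic. Each problem (4.2) is a semidefinite program over a bounded set, and is solvable to the stated accuracy in polynomial time.

## 5. Projections of a Gaussian sample

The vectors $g_i=R_iu_i$ are independent $N(0,I_p)$. Let $G$ be the $n\times p$ matrix with rows $g_i'$. We use the following standard facts about standard Gaussian vectors and matrices (Ledoux (2001), Vershynin (2018)).

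- A $1$-Lipschitz function $f$ satisfies $Ee^{t(f-Ef)}\le e^{t^2/2}$.
- The Euclidean distance to a set of measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.
- The norm of a $k\times p$ matrix exceeds $\sqrt k+\sqrt p+t$ with probability at most $e^{-t^2/2}$.

Assumption (d) is in force in the three lemmas.

LEMMA 5.1. *With probability at least $1-Ce^{-p}$,*
$$\|n^{-1}G'G-I_p\|\le Cr\le\tfrac14,\qquad \frac1n\sum_iu_iu_i'\le\frac2pI_p,\tag{5.1}$$
*and, for all $\alpha\in(0,1]$ and all $a\in[0,1]^n$ with $\sum a_i\le\alpha n$,*
$$\Big\|\frac1n\sum_ia_ig_ig_i'\Big\|\le C\{\alpha\log(e/\alpha)+r^2\}.\tag{5.2}$$

PROOF. Both $g_i$ and $\sqrt p\,u_i$ are isotropic and sub-Gaussian with an absolute constant. So (5.1) is the usual bound for sample covariance matrices (Vershynin (2018), Theorem 4.6.1).

Apply the third fact above to every set of $k$ rows, with $t^2=2p+4k\log(en/k)$. A union bound over the sets and over $k$ proves (5.2) for $a\in\{0,1\}^n$. A general $a$ is the mean of a random $0$–$1$ vector. Jensen's inequality completes the proof, since $x\log(e/x)$ is concave and increasing on $[0,1]$. ∎

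LEMMA 5.2. *With probability at least $1-Ce^{-p}$, the following holds for all $|v|\le1$, $\alpha\in(0,1]$, $\xi\in\mathbb R^n$ and $a\in[0,1]^n$ with $\operatorname{def}(a)\le\alpha n$:*
$$\frac1n\sum_i(a_ig_i'v+\xi_i)^4\ge3|v|^4-C\{\alpha\log^2(e/\alpha)+\beta+|\xi|_n\}.\tag{5.3}$$

PROOF. By the inequalities of Chebyshev and Markov, the set
$$\mathcal A=\Big\{y\in\mathbb R^n:\ \frac1n\sum y_i^4\ge3-\frac{20}{\sqrt n},\quad \frac1n\sum e^{y_i^2/4}\le6\Big\}$$
has Gaussian measure at least $1/2$. Apply the second fact to $Gv$, for $v$ in an $r$-net of the sphere of size at most $(3/r)^p$, and use $\|G\|\le2\sqrt n$. With the stated probability, every unit $v$ then has some $y\in\mathcal A$ with $|Gv-y|_n\le C\beta$.

For $|v|=s\le1$ we can therefore write $a_ig_i'v+\xi_i=sa_iy_i+\xi_i^*$, where $y\in\mathcal A$ and $|\xi^*|_n\le|\xi|_n+C\beta$. By convexity,
$$(sa_iy_i+\xi_i^*)^4\ge s^4a_i^4y_i^4-4|y_i|^3|\xi_i^*|.$$
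The average of $|y_i|^3|\xi_i^*|$ is at most $C|\xi^*|_n$, because $n^{-1}\sum y_i^6\le C$. Finally, splitting at $y_i^2=t:=8\log(e/\alpha)$ gives
$$\frac1n\sum_i(1-a_i^4)y_i^4\le4\alpha t^2+Ce^{-t/8}\le C\alpha\log^2(e/\alpha).$$
Since $n^{-1/2}\le\beta$, (5.3) follows. ∎

LEMMA 5.3. *The set $\mathcal K$ is compact and convex. If $Z\in\mathcal K$, $a\in[0,1]^n$ and $A$ is $m\times m$ with $\|A\|\le1$, then $\operatorname{Diag}(a)ZA\in\mathcal K$. For $Z\in\mathcal K$ and $|v|=1$,*
$$\frac1n\sum_i(z_i'v)^4\le3(1+C_1\eta).\tag{5.4}$$
*For a suitable $C_1$, the set $\mathcal K$ has standard Gaussian measure at least $1/2$.*

PROOF. The constraints are closed and convex, and $A=I_m$ in (4.1) bounds the $M_i$. Shrinking a row preserves $M_i\ge z_iz_i'$. The set is invariant under $Z\mapsto ZO$ for orthogonal $O$, and every contraction is a convex combination of orthogonal matrices. Taking $A=vv'$ in (4.1) gives (5.4).

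For the last claim we use Corollary 2 of Tikhomirov (2018). It states that if $\psi_1,\dots,\psi_n$ are i.i.d. centred isotropic vectors in $\mathbb R^N$, with $n\ge2N$ and with eighth moments of all unit marginals bounded by a constant, then with probability at least $1-1/N$,
$$\Big\|\frac1n\sum\psi_i\psi_i'-I_N\Big\|\le C\Big(\frac1n\max_i|\psi_i|^2+\sqrt{N/n}\Big).$$

Let $z_i\sim N(0,I_m)$, and regard $\pm z_iz_i'$, with independent random signs, as vectors of dimension $N=m(m+1)/2\ge10$. Their covariance form is
$$E(z_i'Az_i)^2=(\operatorname{tr}A)^2+2\operatorname{tr}A^2.$$
Let $\psi_i$ be the corresponding isotropic vectors. The moment condition holds by Gaussian hypercontractivity. Also $|\psi_i|^2\le|z_i|^4/2$, and $\max_i|z_i|^4\le C(m^2+\log^2n)$ with probability at least $0.9$. The displayed bound is then at most $C_1\eta$, so (4.1) holds with $M_i=z_iz_i'$ with probability at least $0.8$. ∎

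For a fixed $V$ with orthonormal columns, $GV$ is a standard Gaussian matrix. This fails when $V$ depends on $G$. A union bound over a net of such $V$ would place $GV$ only within about $\sqrt{pm}$ of $\mathcal K$. The next theorem removes the factor $\sqrt m$.

THEOREM 5.1. *Let $m\le p\le n/9$. Let $\mathcal C$ be any closed convex set of $n\times m$ matrices that has standard Gaussian measure at least $1/2$ and is invariant under right multiplication by orthogonal matrices. With probability at least $1-Ce^{-p}$,*
$$\sup_{V'V=I_m}\ \inf_{Z\in\mathcal C}\|GV-Z\|\le C\sqrt{p\log(n/p)}.\tag{5.5}$$

PROOF. *Step 1: weighted column distances.* Let $\Lambda$ be the set of sequences $\lambda_1\ge\dots\ge\lambda_m$ of positive multiples of $1/m$ with sum at most $2$. It has at most $\binom{2m}{m}\le4^m$ elements. Denoting columns by subscripts, put
$$F_\lambda(Y)=\inf_{Z\in\mathcal C}\sum_{j=1}^m\lambda_j|Y_j-Z_j|.$$

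Suppose that $Y$ is at operator-norm distance $t$ from $\mathcal C$. By separation, some $B$ of nuclear norm at most $1$ satisfies $\operatorname{tr}B'(Y-Z)\ge t$ for all $Z\in\mathcal C$. Take a singular value decomposition $B=U\operatorname{Diag}(s)O'$. Then
$$t\le\sum_js_j|(YO)_j-(ZO)_j|\qquad(Z\in\mathcal C).$$
Rounding the $s_j$ upwards gives $t\le F_\lambda(YO)$ for some $\lambda\in\Lambda$. Since $VO$ again has orthonormal columns, it suffices to bound $F_\lambda(GV)$ for all $\lambda$ and $V$.

The function $F_\lambda$ is $\lambda_j$-Lipschitz in column $j$, and hence $2$-Lipschitz in operator norm. It vanishes on $\mathcal C$, so its Gaussian mean is at most $C$.

*Step 2: a net that respects the order of the columns.* Round the entries of $(1-2r^2)V$, independently and without bias, to adjacent multiples of $h=cr^2/\sqrt p$. The error matrix has independent centred entries bounded by $h$. Its expected norm is thus at most $Ch\sqrt p\le r^2$ when $c$ is small (Vershynin (2018), Theorem 4.4.5). So some grid matrix $\tilde V$ satisfies $\|\tilde V-V\|\le3r^2$ and has all singular values in $[1-3r^2,1-r^2]$.

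Let $\mathcal N$ be the set of grid matrices with singular values in that interval. Their columns are grid points of the unit ball. By comparison of volumes, there are at most $(C/r^2)^p$ such points.

For $\tilde V\in\mathcal N$, let $L$ be the upper triangular matrix with positive diagonal such that $L'L=I_m-\tilde V'\tilde V$. Then $\|L\|\le3r$. Let $H$ be an $n\times m$ standard Gaussian matrix independent of $G$, and put
$$\hat Y(\tilde V)=G\tilde V+HL.$$
For each fixed $\tilde V$ this is a standard Gaussian matrix. Because $L$ is a Cholesky factor, the first $k$ columns of $\hat Y(\tilde V)$ depend on $\tilde V$ only through its first $k$ columns. Moreover, $\|G\|,\|H\|\le3\sqrt n$ with probability at least $1-2e^{-n/2}$. On that event, every $V$ and its approximant satisfy
$$\|\hat Y(\tilde V)-GV\|\le3r^2\|G\|+3r\|H\|\le C\sqrt p.\tag{5.6}$$

*Step 3: a martingale over the columns.* Let $f_k(Y)$ be the mean of $F_\lambda(Y)$ when columns $k+1,\dots,m$ are replaced by independent standard Gaussian columns. Thus $f_0\le C$ and $f_m=F_\lambda$. Put
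$$N_k(Y)=\sum_{j\le k}\{f_j(Y)-f_{j-1}(Y)\}/\lambda_j.$$
For Gaussian $Y$, the $j$-th summand is, given the earlier columns, a centred $1$-Lipschitz function of column $j$. Hence $P\{N_k(Y)>kt\}\le e^{-kt^2/2}$.

For fixed $\lambda$ and $k$, there are at most $(C/r^2)^{pk}$ distinct random variables $N_k(\hat Y(\tilde V))$. Take $t=C\sqrt{p\log(1/r)}$, with the constant so large that
$$4^m\sum_{k\ge1}(C/r^2)^{pk}e^{-kt^2/2}\le e^{-p}.$$
Outside an event of probability $e^{-p}$, we then have $N_k(\hat Y(\tilde V))\le kt$ for all $k$, $\lambda$ and $\tilde V$. With $\lambda_{m+1}=0$, summation by parts gives
$$F_\lambda(\hat Y)-f_0=\sum_k(\lambda_k-\lambda_{k+1})N_k(\hat Y)\le t\sum_k\lambda_k\le2t.$$
Together with (5.6), this proves (5.5). ∎

Let $\mathcal E$ be the event on which (5.1), (5.2), (5.3) and (5.5) hold, the last with $\mathcal C=\mathcal K$. Then $P(\mathcal E)\ge1-Ce^{-p}$.

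## 6. Accuracy of the estimate

Given a partition of the indices into inliers $\mathcal I$ and outliers $\mathcal O$, write $T(w)=T_{\mathcal I}(w)+T_{\mathcal O}(w)$ for the corresponding split of the sum.

LEMMA 6.1. *Let $\Sigma$ satisfy* (a), *and let $|\mathcal O|\le k$. Suppose that, for some $0<b\le B$,*
$$b\Sigma\le T_{\mathcal I}(w)\le B\Sigma\quad\text{whenever }\operatorname{def}(w)\le3k.$$

(i) *The output of* TRIM$(k)$ *satisfies $l_m\le9B\sigma^2$.*

(ii) *If also $T_{\mathcal I}(a)\le\gamma b\Sigma$ whenever $\sum a_i\le k$, where $\gamma<1/3$, then $l_m\le B\sigma^2/(1-3\gamma)$.*

PROOF. The procedure removes total weight greater than $2k$, of which at most $k$ belongs to $\mathcal O$. So in some pass less than half of the removed weight belongs to $\mathcal O$. Since $T(w)$ only decreases, it suffices to bound $l_m$ at the start of that pass.

Put $t(A)=n^{-1}\sum_{i\in A}w_id_i^2$. The weight removed from $i\in J$ is proportional to $w_id_i^2$, and $J$ contains the $k$ largest of these numbers. Therefore
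$$t(\mathcal O)\le t(J)<2\,t(J\cap\mathcal I).\tag{6.1}$$

Let $U$ have columns $v_j/\sqrt{l_j}$, and put $\zeta=B\sigma^2/l_m$. Then $U'T(w)U=I_m$, so $t(\mathcal I)+t(\mathcal O)=4q$. The matrix $U'T_{\mathcal I}(w)U$ has trace $t(\mathcal I)$ and is at most $I_m$. On the subspace $\{y:\Gamma Uy=0\}$, which has dimension at least $3q$, its quadratic form is at most $B\sigma^2|Uy|^2\le\zeta|y|^2$. Hence
$$t(\mathcal I)\le q(1+3\zeta),\qquad t(\mathcal O)\ge3q(1-\zeta).$$
Now (6.1) gives $3(1-\zeta)<2(1+3\zeta)$, that is, $\zeta>1/9$. This is (i).

Under the hypothesis of (ii), $T_{\mathcal I}(w1_J)\le\gamma T_{\mathcal I}(w)$, so $t(J\cap\mathcal I)\le4q\gamma$. Then (6.1) gives $3(1-\zeta)<8\gamma$, whence $\zeta>1-3\gamma$. ∎

LEMMA 6.2. *There are constants $C_2,C_3,c_1$ for which the following holds on $\mathcal E$. Let $\Sigma$ satisfy* (a), *let $\alpha\le1/6$ with $\alpha n$ a positive integer, and let $\tau\ge0$ satisfy $\bar\delta=\delta(\alpha)+\tau\le c_1$. Suppose that the input points satisfy*
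$$x_i=\Sigma^{1/2}(g_i+e_i)\ \ (i\in\mathcal I),\qquad|\mathcal O|\le\alpha n,\qquad\frac1n\sum_{i\in\mathcal I}e_ie_i'\le\tau^2I_p.\tag{6.2}$$
*Then the output $\tilde\Sigma$ of* FIT$(\alpha,\tau)$ *satisfies $\operatorname{err}(\tilde\Sigma,\Sigma)\le C_3\bar\delta$.*

The statement is deterministic, so $\Sigma$, $\mathcal O$ and the $e_i$ may depend on $G$.

PROOF. The procedure is scale equivariant, so take $\sigma=1$. Apply (5.1), (5.2) and the triangle inequality in $\mathbb R^n$ in each direction. This gives a constant $C_*$ such that
$$\begin{aligned}(1-C_*\bar\delta)\Sigma\le T_{\mathcal I}(w)&\le(1+C_*\bar\delta)\Sigma&&\text{if }\operatorname{def}(w)\le5\alpha n,\\ T_{\mathcal I}(a)&\le C_*\bar\delta\,\Sigma&&\text{if }\textstyle\sum a_i\le\alpha n.\end{aligned}\tag{6.3}$$
Put $C_2=2C_*$. The constant $c_1$ is taken small enough for the inequalities below.

*Step 1: the complement of the retained subspace.* By Lemma 6.1(ii) with $b=1/2$, trimming ends with $l_m\le1+C\bar\delta\le2$. Let $Q=I_p-WW'$. We have $QT(w)Q\le l_mQ$, $\Sigma\le2T(w)$ and $T_{\mathcal I}(w)\ge(1-C_*\bar\delta)I_p$. Hence
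$$Q\Sigma Q\le4Q,\qquad QT_{\mathcal O}(w)Q\le C\bar\delta\,Q.\tag{6.4}$$

*Step 2: the retained subspace.* Put $\Sigma_W=W'\Sigma W$. Suppose that a round of step (ii) begins with
$$\Sigma_W\le S\le\kappa\Sigma_W.\tag{6.5}$$
Initially this holds with $\kappa=2l_1\le4l_1/l_m$. Put
$$V=\Sigma^{1/2}W\Sigma_W^{-1/2},\qquad A=\Sigma_W^{1/2}S^{-1/2}.$$
Then $V'V=I_m$ and $\kappa^{-1}I_m\le A'A\le I_m$. For $i\in\mathcal I$, row $i$ of $YS^{-1/2}$ is $(g_i+e_i)'VA$.

By (5.5), some $Z_0\in\mathcal K$ has $\|GV-Z_0\|\le C\beta\sqrt n$. By Lemma 5.3, the pair $a=1_{\mathcal I}$, $Z=\operatorname{Diag}(1_{\mathcal I})Z_0A$ is feasible in (4.2). Consequently the computed pair $(a,Z)$ has objective value at most $\rho\sqrt n$, where $\rho=C\beta+\tau$.

Fix a unit $v\in\mathbb R^m$. Put $h=\operatorname{Diag}(a)YS^{-1/2}v$ and $y=Zv$, so that $|h-y|_n\le\rho$. For $i\in\mathcal I$ we have $y_i=a_ig_i'VAv+\xi_i$, where $|\xi|_n\le2\rho$ if we set $\xi=0$ on $\mathcal O$. Apply (5.3) with the weights $a1_{\mathcal I}$:
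$$\frac1n\sum_{\mathcal I}y_i^4\ge3\kappa^{-2}-C\{\alpha\log^2(1/\alpha)+\rho\}.$$
Subtracting this from (5.4) yields
$$\frac1n\sum_{\mathcal O}y_i^4\le6(1-\kappa^{-1})+C\{\eta+\alpha\log^2(1/\alpha)+\rho\}.$$

Now $\rho^2\le C\bar\delta$. Also $\beta\le\max(r,\alpha)\log(1/\alpha)$, as one sees by treating $r\le\alpha$ and $r>\alpha$ separately. Thus $\alpha\rho\le C\bar\delta^2$. By the Cauchy–Schwarz inequality,
$$\frac1n\sum_{\mathcal O}h_i^2\le2\rho^2+2\Big(\frac\alpha n\sum_{\mathcal O}y_i^4\Big)^{1/2}\le C\sqrt{\alpha(1-\kappa^{-1})}+C\bar\delta.$$
This holds for every unit $v$. Using (6.5), then the arithmetic–geometric mean inequality and $\alpha\le\bar\delta\le c_1$, we obtain
$$W'T_{\mathcal O}(a^2)W\le C\{\sqrt{\alpha\kappa(\kappa-1)}+\bar\delta\kappa\}\Sigma_W\le\Big(\frac{\kappa-1}4+C\bar\delta\Big)\Sigma_W.\tag{6.6}$$

Since $\operatorname{def}(a^2)\le2\alpha n$, (6.3) and (6.6) show that the updated $S$ again satisfies (6.5), with $\kappa-1$ replaced by $(\kappa-1)/2+C\bar\delta$. Before the last round we therefore have $\kappa-1\le4/n+C\bar\delta\le C\bar\delta$. By (6.6), the last $a$ satisfies
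$$W'T_{\mathcal O}(a^2)W\le C\bar\delta\,\Sigma_W.\tag{6.7}$$

*Step 3: combining the two subspaces.* For $v\in\mathbb R^p$ write $v=v_W+v_Q$, with $v_Q=Qv$. Since $T_{\mathcal O}$ is n.n.d. and increasing in the weights, (6.4) and (6.7) give
$$v'T_{\mathcal O}(wa^2)v\le2v_W'T_{\mathcal O}(a^2)v_W+2v_Q'T_{\mathcal O}(w)v_Q\le C\bar\delta\,(v_W'\Sigma v_W+|v_Q|^2).$$
By (6.4), $v_W'\Sigma v_W\le2v'\Sigma v+8|v_Q|^2$. Also $|v_Q|^2\le v'\Sigma v$. Hence $T_{\mathcal O}(wa^2)\le C\bar\delta\Sigma$. As $\operatorname{def}(wa^2)\le5\alpha n$, (6.3) gives
$$(1-C\bar\delta)\Sigma\le T(wa^2)\le(1+C\bar\delta)\Sigma.$$
In particular, the $p-q$ smallest eigenvalues of $T(wa^2)$ lie within $C\bar\delta$ of $1$. The map $\Pi$ keeps the eigenvectors and changes each eigenvalue by a factor $1+O(\bar\delta)$. The lemma follows. ∎

THEOREM 6.1. *Under Assumptions* (a)–(d), *with probability at least $1-Ce^{-p}$,*
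$$\operatorname{err}(\hat\Sigma,\Sigma)\le C\Big\{\sqrt{\frac pn}+\epsilon\log\frac1\epsilon+\sqrt\epsilon\Big(\frac{q^2}n\Big)^{1/4}\Big\},\tag{6.8}$$
*simultaneously for all choices of the radii and the outliers. On the same event, the algorithm uses $O(n\log n)$ trimming passes and solves $O(\log n\cdot\log(n\kappa_\Sigma))$ programs (4.2), where $\kappa_\Sigma$ is the condition number of $\Sigma$.*

PROOF. Work on $\mathcal E$. For an uncorrupted index, and whichever positive multiple of $\Sigma$ is used in (2.1),
$$x_i[\Omega]=s_i\Sigma^{1/2}g_i,\qquad s_i=(u_i'Mu_i)^{-1/2},\qquad M=\Sigma^{1/2}\Omega\Sigma^{1/2}.\tag{6.9}$$
This has the form (6.2) with $e_i=(s_i-1)g_i$. We take $\theta\le1/(2C_3)$ to be a small absolute constant, and then take $c_0$ small in terms of $\theta$.

*Stage (A).* Scale $\Sigma$ to have trace $p$. Then $u_i'\Sigma u_i$ has mean $1$. It is a convex combination of variables distributed as $pu_{11}^2$, where $u_{11}$ is the first coordinate of $u_1$. The convex function $2(1-x/(2t))_+$ dominates $1\{x<t\}$, so
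$$P(u_i'\Sigma u_i<t)\le2P(pu_{11}^2\le2t)\le C\sqrt t.$$
Together with Markov's inequality, this lets us fix $t=t(\theta)$ such that $P(u_i'\Sigma u_i\notin[t,1/t])\le\theta/4$. By Hoeffding's inequality, at most $\theta n/2$ of these values fall outside the interval, except with probability $e^{-\theta^2n/8}\le e^{-p}$.

Let $\mathcal O$ consist of those indices and the corrupted ones, so that $|\mathcal O|\le k_*$. By (5.1) and (5.2), Lemma 6.1(i) applies with $b=t/2$ and $B=2/t$. Since $b\Sigma\le T(w)\le l_m\Omega_0^{-1}$, we get
$$\Sigma\le B_0\,\sigma^2\Omega_0^{-1},\qquad B_0=36/t^2.\tag{6.10}$$

*Stage (B).* Rescale $\Sigma$ so that $\sigma=1$, and take $\Omega=\Omega_0$ in (6.9). By (6.10), $\|M-I_p\|\le B_0$. The matrix
$$M-I_p=\Gamma-\Sigma^{1/2}(I_p-\Omega_0)\Sigma^{1/2}$$
has rank at most $5q$. Hence (5.1) gives
$$\frac1n\sum_i|u_i'Mu_i-1|\le10B_0q/p\le\theta^2/4.$$
So at most $\theta n/2$ indices have $|u_i'Mu_i-1|>\theta/2$. Let $\mathcal O$ consist of these and the corrupted indices. For the others, $|s_i-1|\le\theta/2$. By (5.1), condition (6.2) holds with $\alpha=k_*/n$ and $\tau=\theta$. Lemma 6.2 gives
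$$\operatorname{err}(\hat\Sigma^{(0)},\Sigma)\le C_3\{\delta(k_*/n)+\theta\}\le1\le b_0.$$

*Stage (C).* Suppose that $\operatorname{err}(\hat\Sigma^{(j)},\Sigma)\le b_j$, and note that $b_j\le2$. Rescale $\Sigma$ to have the same noise level as $\hat\Sigma^{(j)}$, and take $\Omega=(\hat\Sigma^{(j)})^{-1}$. Then $M-I_p$ has rank at most $2q<p$. Thus $1$ is an eigenvalue of $M$, and all its eigenvalues lie in $[e^{-b_j},e^{b_j}]$.

Let $P_j$ project onto the range of $M-I_p$, and put $a_i=|P_ju_i|^2\in[0,1]$. Then $|s_i-1|\le Cb_ja_i$, and $\sum a_i\le4nq/p$ by (5.1). By (5.2),
$$\frac1n\sum_ie_ie_i'\le\frac{Cb_j^2}n\sum_ia_ig_ig_i'\le Cb_j^2\,c_0\log(1/c_0)\,I_p\le\theta^2b_j^2I_p.$$
Apply Lemma 6.2 with $\mathcal O$ equal to the set of corrupted indices. It gives
$$\operatorname{err}(\hat\Sigma^{(j+1)},\Sigma)\le C_3\delta(\epsilon)+b_j/2=b_{j+1}.$$
The last iterate has error at most $1/n+2C_3\delta(\epsilon)$, which proves (6.8).

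*Number of steps.* For the points $x_i[\Omega]$, (5.1) gives
$$l_1\le\frac1n\sum_iR_i^2/\lambda_{\min}(\Omega)\le2p/\lambda_{\min}(\Omega).$$
In Stage (A), $l_m\ge b\sigma^2\ge b/\kappa_\Sigma$, so $\Omega_0$ has condition number at most $Cp\kappa_\Sigma$. Each $\hat\Sigma^{(j)}$ has condition number at most $e^2\kappa_\Sigma$. In Stages (B) and (C), $l_m\ge\sigma^2/2=1/(2\lambda_{\max}(\Omega))$. So $l_1/l_m\le Cp^2\kappa_\Sigma$ in each of the $O(\log n)$ calls of FIT. ∎

If $q\le\sqrt p$, the last term of (6.8) is at most $\sqrt{\epsilon r}\le\epsilon+r$ and can be dropped. For large $p$ one may therefore run the algorithm with $q=\lfloor\sqrt p\rfloor$. It then attains the rate $\sqrt{p/n}+\epsilon\log(1/\epsilon)$ for every rank up to $\sqrt p$, without knowing the rank.

COROLLARY 6.1. *Normalize so that $\hat\sigma=\sigma=1$. Let $\vartheta$ be the smallest non-zero eigenvalue of $\Gamma$. Put $\Delta=C_4\delta(\epsilon)$ for a suitable constant $C_4$, with $c_0$ so small that $\Delta\le1/4$. On the event of Theorem 6.1:*

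(i) *$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_p\|_F\le\sqrt{2q}\,\Delta$.*

(ii) *If $\Gamma=0$ or $\vartheta\ge3\Delta$, the number of eigenvalues of $\hat\Sigma$ above $1+\Delta$ equals $\operatorname{rank}\Gamma$.*

(iii) *If $\vartheta\ge3\Delta$, the largest principal angle between the span of the corresponding eigenvectors and the range of $\Gamma$ has sine at most $3\Delta\sqrt{1+\vartheta}/\vartheta$.*

PROOF. The matrix in (i) has rank at most $2q<p$, so (6.8) bounds its operator norm by $\Delta$. This gives (i). It also gives (ii), because $(1-\Delta)(1+3\Delta)>1+\Delta$.

For (iii), replace by $1$ the eigenvalues of $\hat\Sigma$ that do not exceed $1+\Delta$. The result is $\Sigma+\Sigma^{1/2}E\Sigma^{1/2}$, with $\|E\|\le2\Delta$. A unit vector $v$ orthogonal to the estimated subspace is fixed by this matrix. Hence $\Gamma v=-\Sigma^{1/2}E\Sigma^{1/2}v$ and $v'\Sigma v\le2$, so $|\Sigma^{-1/2}\Gamma v|\le3\Delta$. The left side is at least $\vartheta/\sqrt{1+\vartheta}$ times the length of the projection of $v$ on the range of $\Gamma$. ∎

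## 7. Lower bounds for low-degree tests

For two laws $\mathbb P_0,\mathbb P_1$ of the sample, put
$$\operatorname{Adv}_D=\sup_f\frac{E_1f-E_0f}{(\operatorname{Var}_0f)^{1/2}},$$
where $f$ ranges over non-constant polynomials of degree at most $D$. The statement $\operatorname{Adv}_D\to0$, for $D$ a power of $\log n$, is a standard form of evidence that no polynomial-time test separates the laws (Kunisky *et al.* (2019)). It is not a proof of this, and the prediction fails in some problems (Jia and Vijayaraghavan (2026)). The results below concern polynomials only.

LEMMA 7.1. *Let $A$ be a random orthogonal projection, and let $A^*$ be an independent copy. Suppose that $E(\operatorname{tr}AA^*)^j\le z^j$ for $1\le j\le D$. Under $\mathbb P_0$ let the observations be i.i.d. $N(0,I_p)$. Under $\mathbb P_1$, given $A$, let them be i.i.d. from*
$$(1-\epsilon)N(0,I_p-\gamma A)+\epsilon N\big(0,I_p+\gamma(1-\epsilon)\epsilon^{-1}A\big),$$
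*where the real number $\gamma$ makes both covariance matrices positive definite. If $\gamma^2z/\epsilon^2\le1/2$, then*
$$\operatorname{Adv}_D^2\le\exp(8n\gamma^4z^2/\epsilon^2)-1.$$

PROOF. The quantity $1+\operatorname{Adv}_D^2$ is the sum of the squared $\mathbb P_1$-means of the orthonormal Hermite polynomials of degree at most $D$.

For one observation, let $h_\nu(B)$ be the mean under $N(0,I_p+B)$ of the Hermite polynomial with multi-index $\nu$. The identity $Ee^{t'x-|t|^2/2}=e^{t'Bt/2}$ shows that $h_\nu$ vanishes in odd degree. In degree $2k$ it is a homogeneous polynomial of degree $k$ in $B$. For small $B$ and $B^*$, Parseval's identity and a Gaussian integral give
$$\sum_\nu h_\nu(B)h_\nu(B^*)=\det(I_p-BB^*)^{-1/2}.$$
By homogeneity, the sum of $h_\nu(A)h_\nu(A^*)$ over degree $2k$ is the coefficient of $t^k$ in $\det(I_p-tAA^*)^{-1/2}$. The eigenvalues of $AA^*$ are non-negative, so this coefficient lies between $0$ and $(\operatorname{tr}AA^*)^k$.

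The mixture is $N(0,I_p+\xi A)$, where $E\xi=0$ and $|E\xi^k|\le2\epsilon(|\gamma|/\epsilon)^k$ for $k\ge2$. Therefore
$$1+\operatorname{Adv}_D^2\le\sum_{k_1+\dots+k_n\le D}\ \prod_i(E\xi^{k_i})^2z^{k_i}\le\Big\{1+4\epsilon^2\sum_{k\ge2}(\gamma^2z/\epsilon^2)^k\Big\}^n.$$
Summing the geometric series proves the lemma. ∎

THEOREM 7.1. *Let $n\to\infty$, with $q<p$, $\epsilon\le1/4$ and $D$ depending on $n$, and with $n\epsilon^2\ge1$. In each case below, $\operatorname{Adv}_D\to0$ between a clean $N(0,\Sigma_0)$ sample and an $N(0,\Sigma_1)$ sample in which each point is suitably replaced with probability $\epsilon$. The matrix $\Sigma_1$ is random.*

(i) *Both matrices satisfy* (a) *and $\operatorname{err}(\Sigma_0,\Sigma_1)\ge\gamma$, for any $\gamma\in(0,1/2]$ with*
$$\gamma=o\big(\sqrt{\epsilon/D}\,(q^2/n)^{1/4}\big).$$
*If $n=o(\epsilon^2q^2/D^2)$, they can be taken to have $q$ and $q-1$ signals, all of power $\sigma^2$.*

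(ii) *$\Sigma_0=I_p$, and $\Sigma_1$ satisfies* (a) *with $\sigma=1$ and $\|\Sigma_1-I_p\|_F=\epsilon\sqrt q/2$, provided that $n=o(p^2/(\epsilon^2q^4D^2))$.*

(iii) *$\Sigma_0=I_p$, and $\Sigma_1$ is the sum of an n.n.d. matrix of rank below $q$ and a positive diagonal matrix, with $\operatorname{err}(\Sigma_0,\Sigma_1)=\log2$, provided that $n=o(\epsilon^2\min(p^2,q^4)/D^4)$.*

PROOF. Since $n\epsilon^2\ge1$, the condition $n\gamma^4z^2/\epsilon^2\to0$ implies $\gamma^2z/\epsilon^2\to0$. By Lemma 7.1 it suffices to check the former, which follows in each case from the value of $z$ given below. We use the bound $E(v'v^*)^{2j}\le(2j/k)^j$ for independent uniform unit vectors in $\mathbb R^k$.

(i) Fix a projection $P$ of rank $q$. Take $A=vv'$, with $v$ a uniform unit vector in the range of $P$, so that $z=2D/q$. Multiply the observations by $(I_p+P)^{1/2}$, which does not change $\operatorname{Adv}_D$. Then $\Sigma_0=I_p+P$ and $\Sigma_1=I_p+P-2\gamma vv'$, at distance $-\log(1-\gamma)\ge\gamma$. The choice $\gamma=1/2$ gives the second statement.

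(ii) Take $A$ uniform among projections of rank $q$, and $\gamma=-\epsilon/2$. Then $\operatorname{tr}AA^*$ is a sum of $q^2$ terms distributed as $(v'v^*)^2$ in $\mathbb R^p$. Minkowski's inequality gives $z=2Dq^2/p$.

(iii) Let $v$ have independent random entries $\pm q^{-1/2}$ on a uniform set of $q$ coordinates, and let $P$ project onto those coordinates. Take $A=vv'$ and $\gamma=1/2$. Then
$$\Sigma_1=\tfrac12(P-vv')+(I_p-\tfrac12P).$$
Let $N$ be the size of the overlap of the supports of $v$ and $v^*$, and put $\mu=q^2/p$. The $k$-th factorial moment of $N$ is at most $\mu^k$. The number of partitions of $j$ objects into $k$ blocks is at most $\binom jkj^{j-k}$, so $EN^j\le(\mu+j)^j$. Also $E\{(v'v^*)^{2j}\mid N\}\le(2jN/q^2)^j$. Thus we may take $z=4D^2/\min(p,q^2)$. ∎

These contaminations satisfy (c) at level $2\epsilon$ with probability tending to one. In each case, an estimate accurate to a small fraction of the stated separation would distinguish the two laws.

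Part (i) is the known unstructured bound (Mao and Wein (2025), Diakonikolas *et al.* (2024)), placed inside the signal subspace. It matches the last term of (6.8) up to the factor $\sqrt D$. The restriction $n\epsilon^2\ge1$ loses nothing here, since otherwise that term is below $\sqrt{p/n}$.

Part (ii) is evidence that the factor $\sqrt q$ in Corollary 6.1(i) cannot be removed in its range of sample sizes. Part (iii) indicates that equality of the noise variances is essential. For $q=\lfloor\sqrt p\rfloor$ and a small fixed $\epsilon$, Theorem 6.1 needs order $p$ observations. With unknown diagonal noise, polynomials of degree $D$ need at least order $p^2/D^4$.
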